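# METRIC SUBREGULARITY FOR CONVEX MULTIFUNCTIONS IN NORMED SPACES: A PROOF BY HALVING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that an inclusion between normal cones and coderivatives is necessary for metric subregularity of a convex multifunction between normed spaces, and that it is sufficient when the solution set is complete. We give a short proof of their theorems, with the same hypotheses, coefficients and radii. Ekeland's variational principle and the subdifferential calculus are replaced by an elementary construction: move halfway to an almost nearest point, and repeat. The only result quoted in the proofs is the Hahn–Banach separation theorem.

**Mathematics Subject Classification.** 90C31, 90C25, 49J52.

*Keywords and phrases.* Metric subregularity, convex multifunction, tangent cone, normal cone, coderivative.

## 1. INTRODUCTION

Let $X$ and $Y$ be real normed spaces, let $F:X\to 2^Y$ have convex graph, and fix $b\in Y$. The generalized equation

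$$b\in F(x) \tag{GE}$$

has the convex solution set $S:=F^{-1}(b)$. It is *metrically subregular* at $a\in S$ with coefficient $\tau>0$ (cf. [5]) if

$$d(x,S)\le \tau\, d(b,F(x))\quad\text{for all } x \text{ in some neighborhood of } a. \tag{1.1}$$

For a convex inequality, (1.1) is a local error bound. Dual descriptions of such bounds were given by Lewis and Pang [9], Li [10], Burke and Deng [2] and Hu [6], among others. Zheng and Ng treated closed convex multifunctions between Banach spaces in [14]. In [16] they removed the closedness of the graph and the completeness of the spaces, and obtained the following result.

**Theorem 1.1** (Zheng and Ng [16]). *Let $a\in S$ and $\tau>0$. If (1.1) holds, then*

$$N(S,u)\cap B_{X^*}\subset \tau D^*F(u,b)(B_{Y^*}) \tag{1.2}$$

*for all $u\in S$ near $a$. The converse is true if $S$ is complete.*

In [16], necessity is proved by completing both spaces, closing the graph and invoking the Banach space theorem of [14]. Sufficiency, the harder half, rests on an approximate projection theorem (cf. [11,15]). That theorem is derived from Ekeland's variational principle, the subdifferential sum rule and the formula for the subdifferential of the norm. Huang and Wei [8] later gave a primal treatment in Banach spaces. They quote a tangential form of the approximate projection theorem from [13], and they use the sum rule to reach the dual condition. The general sufficient conditions for error bounds collected in [3] also rest on Ekeland's principle and sum rules.

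The purpose of this paper is to prove Theorem 1.1 without these tools. Starting from a point $x$ outside a complete convex set, we repeatedly move halfway to an almost nearest point of the set. The iterates converge geometrically to a point $u$ of the set. A single convex combination then shows that $x$ is almost as far from the translated tangent cone at $u$ as from the set itself (Lemma 2.3). This argument involves no perturbed minimization, no maximal element and no compactness. The passage to dual objects is made by one separation lemma, which also gives necessity directly.

Section 3 recovers the main results of [16] in their precise form, namely Theorems 3.2, 3.3 and 3.5, Proposition 3.7 and Corollaries 3.4 and 3.8 of that paper. All these statements are due to Zheng and Ng. Lemma 2.3 is also known as a statement: it is a form of [16, Lem. 2.3] and [13, Lem. 2.1], and it is closely related to the Bishop–Phelps theorem [1] and Daneš's drop theorem [4]. Our contribution is its proof by halving, which we have not found in the literature, and the resulting short route to the theorems.

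## 2. PRELIMINARIES

We write $B_{X^*}$ for the closed unit ball of $X^*$ and $B(a,\delta)$ for the open ball of radius $\delta$ about $a$. By convention, $B(a,+\infty)=X$ and $d(x,\emptyset)=+\infty$. The tangent and normal cones of a convex set $A$ at $u\in A$ are

$$T(A,u):=\operatorname{cl}\{s(z-u): s\ge0,\ z\in A\},$$

$$N(A,u):=\{x^*\in X^*:\langle x^*,z-u\rangle\le0\ \ \forall z\in A\}.$$

Because $A$ is convex, $T(A,u)$ is a convex cone and agrees with Bouligand's cone. For $u\in S$, the derivative $DF(u,b)$ is the multifunction with graph $T(\operatorname{gph}(F),(u,b))$. The coderivative $D^*F(u,b)$ is defined by

$$x^*\in D^*F(u,b)(y^*)\iff \langle x^*,x-u\rangle\le\langle y^*,y-b\rangle\quad\forall (x,y)\in\operatorname{gph}(F). \tag{2.1}$$

We use the separation theorem in the following form [12, Thm. 3.4(a)]. If $U$ and $K$ are disjoint nonempty convex subsets of a normed space and $U$ is open, then there are a continuous linear functional $\varphi$ and a number $c$ such that $\varphi<c$ on $U$ and $\varphi\ge c$ on $K$. The next two lemmas are standard consequences.

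**Lemma 2.1.** *Let $Z$ be a normed space and let $K\subset Z\times\mathbb R$ be a convex set containing $(0,0)$. If $t\le\|z\|$ for all $(z,t)\in K$, then there is $z^*\in B_{Z^*}$ such that $t\le\langle z^*,z\rangle$ for all $(z,t)\in K$.*

*Proof.* Separate $U:=\{(z,t):t>\|z\|\}$ from $K$ as above. Since $(0,0)\in K\cap\operatorname{cl}(U)$, we have $c=0$. Since $\varphi(0,1)<0$, we may rescale so that $\varphi(z,t)=\langle z^*,z\rangle-t$. Then $\varphi<0$ on $U$ gives $\|z^*\|\le1$, and $\varphi\ge0$ on $K$ is the required inequality. $\square$

**Lemma 2.2.** (i) *If $A\subset X$ is convex, $u\in A$ and $h\in X$, then*

$$d(h,T(A,u))=\max\{\langle x^*,h\rangle : x^*\in N(A,u)\cap B_{X^*}\}.$$

(ii) *If $u\in S$ and $\tau>0$, then $x^*\in\tau D^*F(u,b)(B_{Y^*})$ if and only if*

$$\langle x^*,x-u\rangle\le\tau\|y-b\|\quad\forall(x,y)\in\operatorname{gph}(F). \tag{2.2}$$

*Proof.* (i) Put $T:=T(A,u)$. For $x^*\in N(A,u)\cap B_{X^*}$ and $v\in T$ we have $\langle x^*,h\rangle\le\langle x^*,h-v\rangle\le\|h-v\|$. Conversely, Lemma 2.1 applied to $\{(sh-v,\ s\,d(h,T)):s\ge0,\ v\in T\}$ gives $x^*\in B_{X^*}$ with

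$$s\,d(h,T)\le\langle x^*,sh-v\rangle\quad\forall s\ge 0,\ v\in T.$$

Taking $s=0$ shows that $x^*\in N(A,u)$. Taking $s=1$ and $v=0$ shows that $d(h,T)\le\langle x^*,h\rangle$.

(ii) The "only if" part is immediate from (2.1). For the converse, apply Lemma 2.1 to $\{(y-b,\ \tau^{-1}\langle x^*,x-u\rangle):(x,y)\in\operatorname{gph}(F)\}$ and use (2.1). $\square$

The following lemma is the only place where completeness is used.

**Lemma 2.3.** *Let $A\subset X$ be nonempty, complete and convex, let $x\in X$, and let $0<r<d(x,A)<R<+\infty$. Then there is $u\in\operatorname{bd}(A)$ such that*

$$\|x-u\|<R\quad\text{and}\quad d(x-u,T(A,u))\ge r.$$

*Proof.* If $m$ is the midpoint of $p\in X$ and $z\in A$, then

$$d(p,A)-\tfrac12\|p-z\|\le d(m,A)\le\|m-z\|=\tfrac12\|p-z\|.$$

Both ends of this chain tend to $\frac12d(p,A)$ as $\|p-z\|\to d(p,A)$. So, starting from $x_0:=x$, we can successively choose $a_n\in A$ such that the midpoints $x_n:=\frac12(x_{n-1}+a_n)$ satisfy

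$$2^{-n}r<d(x_n,A)\le\|x_n-a_n\|<2^{-n}R\qquad(n\ge1). \tag{2.3}$$

Since $\|x_n-x_{n-1}\|=\|x_n-a_n\|<2^{-n}R$, both sequences are Cauchy. By the completeness of $A$, they have a common limit $u\in A$, and $\|x-u\|<R$. Moreover, by induction and the convexity of $A$,

$$x_n=2^{-n}x+(1-2^{-n})v_n\quad\text{for some } v_n\in A,$$

and this identity shows that $v_n\to u$.

Now fix $z\in A$ and $s\ge0$. Once $2^n\ge1+s$, the point

$$w_n:=2^{-n}u+2^{-n}sz+\bigl(1-2^{-n}(1+s)\bigr)v_n$$

is a convex combination of points of $A$. Hence (2.3) gives

$$r<2^n\|x_n-w_n\|=\|x-u-s(z-v_n)\|.$$

Letting $n\to\infty$, we obtain $r\le\|x-u-s(z-u)\|$. Thus $d(x-u,T(A,u))\ge r$. In particular $T(A,u)\ne X$, so $u\in\operatorname{bd}(A)$. $\square$

## 3. THE MAIN RESULTS

In this section the spaces need not be complete and the graph of the convex multifunction $F$ need not be closed. The coefficient $\tau\in(0,+\infty)$ is fixed. The first two theorems are Theorems 3.2 and 3.3 of [16], and together they contain Theorem 1.1. The first proof is a direct version of the usual sum rule argument (cf. [14] and [8, Prop. 4.1]).

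**Theorem 3.1.** *Let $a\in S$ and $\delta\in(0,+\infty]$. If $d(x,S)\le\tau d(b,F(x))$ for all $x\in B(a,\delta)$, then (1.2) holds for all $u\in S\cap B(a,\delta)$.*

*Proof.* Let $u\in S\cap B(a,\delta)$ and $x^*\in N(S,u)\cap B_{X^*}$. For $x\in X$ and $z\in S$ we have $\langle x^*,x-u\rangle\le\langle x^*,x-z\rangle\le\|x-z\|$. Therefore

$$\langle x^*,x-u\rangle\le d(x,S)\le\tau\|y-b\|$$

whenever $(x,y)\in\operatorname{gph}(F)$ and $x\in B(a,\delta)$. For an arbitrary $(x,y)\in\operatorname{gph}(F)$, apply this to $(1-t)(u,b)+t(x,y)$ with $t>0$ small, and divide by $t$. This gives (2.2), and Lemma 2.2(ii) yields (1.2). $\square$

For sufficiency, $S$ may be replaced by a convex subset $A$. The condition at $u\in A$ then reads

$$N(A,u)\cap B_{X^*}\subset\tau D^*F(u,b)(B_{Y^*}). \tag{3.1}$$

If (3.1) holds, then by Lemma 2.2(ii) every $x^*\in N(A,u)\cap B_{X^*}$ satisfies $\langle x^*,x-u\rangle\le\tau d(b,F(x))$ for all $x$. Maximizing over $x^*$ and using Lemma 2.2(i), we get

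$$d(x-u,T(A,u))\le\tau d(b,F(x))\quad\forall x\in X. \tag{3.2}$$

**Theorem 3.2.** *Let $A\subset S$ be complete and convex, let $a\in A$ and let $\delta\in(0,+\infty]$. If (3.1) holds for all $u\in\operatorname{bd}(A)\cap B(a,\delta)$, then*

$$d(x,S)\le d(x,A)\le\tau d(b,F(x))\quad\forall x\in B(a,\delta/2). \tag{3.3}$$

*Proof.* Let $x\in B(a,\delta/2)$. We may assume that $d(x,A)>0$. Since $d(x,A)\le\|x-a\|<\delta/2$, we can choose $0<r<d(x,A)<R<\delta/2$. The point $u\in\operatorname{bd}(A)$ given by Lemma 2.3 satisfies $\|u-a\|<R+\|x-a\|<\delta$. Hence (3.2) applies, and

$$r\le d(x-u,T(A,u))\le\tau d(b,F(x)).$$

Letting $r\uparrow d(x,A)$ proves (3.3). $\square$

The case $\delta=+\infty$ is the global estimate of [16, Cor. 3.4]. If $A$ is a translated cone near $a$, one can take $u=a$ and do without completeness [16, Thm. 3.5].

**Theorem 3.3.** *Let $A\subset S$ be convex and let $a\in A$. Assume that $A\cap B(a,\delta)=(a+C)\cap B(a,\delta)$ for some $\delta>0$ and some convex cone $C$. If (3.1) holds at $u=a$, then (3.3) holds.*

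*Proof.* Here $T(A,a)=\operatorname{cl}(C)$. If $x\in B(a,\delta/2)$, every point of $a+C$ outside $B(a,\delta)$ is farther from $x$ than $a$ is. Hence $d(x,A)\le d(x,a+C)=d(x-a,T(A,a))$, and (3.2) applies with $u=a$. $\square$

It remains to derive the equivalent forms of (3.1) listed in [16, Prop. 3.7]. Let $\Sigma_{Y^*}$ be the unit sphere of $Y^*$. The *end set* of $C\subset X^*$ (see [6,16]) is

$$E[C]:=\{z^*\in\operatorname{cl}([0,1]C): tz^*\notin\operatorname{cl}([0,1]C)\ \ \forall t>1\}.$$

For $u\in A$, consider the inequalities

$$d\bigl(0,E[D^*F(u,b)(\Sigma_{Y^*})]\bigr)\ge1/\tau \tag{3.4}$$

and

$$d(h,T(A,u))\le\tau\, d(0,DF(u,b)(h))\quad\forall h\in X. \tag{3.5}$$

We handle the end set one ray at a time, as in [6], [16] and [7, Thm. 3.1].

**Proposition 3.4.** *For a convex set $A\subset S$ and $u\in A$, the following are equivalent:*

- (i) *(3.1) holds;*
- (ii) *$N(A,u)\subset D^*F(u,b)(Y^*)$ and (3.4) holds;*
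- (iii) *$N(A,u)=D^*F(u,b)(Y^*)$ and (3.4) holds;*
- (iv) *(3.5) holds.*

*Proof.* (i)$\Leftrightarrow$(iv). By homogeneity and continuity, (2.2) holds exactly when $\langle x^*,h\rangle\le\tau\|v\|$ for all $(h,v)\in T(\operatorname{gph}(F),(u,b))$. So (i) says that $\langle x^*,h\rangle\le\tau d(0,DF(u,b)(h))$ for all $h\in X$ and all $x^*\in N(A,u)\cap B_{X^*}$. By Lemma 2.2(i), this is (iv).

(ii)$\Leftrightarrow$(iii). Write $D:=D^*F(u,b)$ and $M:=D(B_{Y^*})$. By Lemma 2.2(ii), $M$ is closed and convex, and $0\in M\subset N(A,u)$. The graph of $D$ is a convex cone, so $D(Y^*)=\bigcup_{t>0}tM\subset N(A,u)$.

(i)$\Leftrightarrow$(ii). We first check that $E[D(\Sigma_{Y^*})]=E[M]$. If $D(\Sigma_{Y^*})=\emptyset$, then $M=D(0)$ is a cone and both end sets are empty. Otherwise take $x_0^*\in D(\Sigma_{Y^*})$. Each $x^*\in D(0)$ is the limit, as $t\downarrow0$, of

$$x^*+tx_0^*\in D(B_{Y^*}\setminus\{0\})=(0,1]D(\Sigma_{Y^*}).$$

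Hence $\operatorname{cl}([0,1]D(\Sigma_{Y^*}))=M$, and the end sets again agree.

For each unit vector $e\in N(A,u)$, put $\rho(e):=\sup\{t\ge0:te\in M\}$. Then $E[M]=\{\rho(e)e:0<\rho(e)<+\infty\}$. The inclusion in (ii) says that no $\rho(e)$ is $0$, and (3.4) says that no $\rho(e)$ lies in $(0,1/\tau)$. Together they say that $\rho(e)\ge1/\tau$ for every $e$, which is (i). $\square$

Put $S_1:=\{u\in S\cap\operatorname{bd}(S): b\notin\operatorname{int}(F(u))\}$. We can now assemble the characterization of [16, Cor. 3.8].

**Corollary 3.5.** *Let $a\in S$. For each $\delta\in(0,+\infty]$, the following are equivalent:*

- (a) *(1.2) holds for all $u\in S\cap B(a,\delta)$;*
- (b) *(1.2) holds for all $u\in S_1\cap B(a,\delta)$;*
- (c) *$N(S,u)=D^*F(u,b)(Y^*)$ and (3.4) hold for all $u\in S\cap B(a,\delta)$;*
- (d) *$N(S,u)\subset D^*F(u,b)(Y^*)$ and (3.4) hold for all $u\in S_1\cap B(a,\delta)$;*
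- (e) *(3.5) holds with $A=S$ for all $u\in S_1\cap B(a,\delta)$.*

*If (GE) is metrically subregular at $a$ with coefficient $\tau$, then these conditions hold for some $\delta$. The converse is true if $S$ is complete.*

*Proof.* By Theorems 3.1 and 3.2 and Proposition 3.4, it is enough to show that (1.2) always holds at $u\in S\setminus S_1$. If $u\in\operatorname{int}(S)$, then $N(S,u)=\{0\}$ and this is clear. Suppose that $b\in\operatorname{int}(F(u))$, and let $x^*\in N(S,u)$ and $(x,y)\in\operatorname{gph}(F)$. For small $t>0$ we have $b-t(y-b)\in F(u)$, so $(u+tx)/(1+t)\in S$ by convexity of the graph. Hence $\langle x^*,x-u\rangle\le0$. Thus (2.2) holds, and (1.2) follows from Lemma 2.2(ii). $\square$

**Remark.** In item (vi) of [16, Cor. 3.8], which is our (e), the constant $\tau$ is quantified a second time. It has to be read as the fixed coefficient. Indeed, for $F(x)=\{x\}$ on $\mathbb R$ and $b=0$, condition (e) holds with coefficient $1$, while (a) fails with coefficient $1/2$.

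## 4. APPLICATION TO CONVEX INEQUALITIES

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and convex, with no semicontinuity assumed, and let $S:=\{x:f(x)\le0\}$. For $u\in S$, let $\partial f(u)$ be the convex subdifferential, and put

$$\partial^\infty f(u):=N(\operatorname{dom}(f),u),\qquad [0,\tau]\partial f(u):=\partial^\infty f(u)\cup\bigcup_{0<t\le\tau}t\,\partial f(u).$$

The subdifferential criteria in [16, Props. 4.4 and 4.5] follow by specialization, as in that paper.

**Proposition 4.1.** *Assume that $S$ is complete, and let $a\in S$ and $\tau>0$. Then $d(x,S)\le\tau\max\{f(x),0\}$ for all $x$ near $a$ if and only if*

$$N(S,u)\cap B_{X^*}\subset[0,\tau]\partial f(u) \tag{4.1}$$

*for all $u\in\operatorname{bd}(S)$ near $a$ with $f(u)=0$. The same bound holds on all of $X$ if and only if (4.1) holds for all $u\in\operatorname{bd}(S)$ with $f(u)=0$.*

*Proof.* Take $F(x):=\{y\in\mathbb R:y\ge f(x)\}$ and $b:=0$. Then $d(0,F(x))=\max\{f(x),0\}$ and $S_1=\{u\in\operatorname{bd}(S):f(u)=0\}$. For $u\in S_1$, (2.1) shows that $D^*F(u,0)(t)$ equals $t\,\partial f(u)$ if $t>0$, equals $\partial^\infty f(u)$ if $t=0$, and is empty if $t<0$. So (4.1) is (1.2) at these points. The local assertion is then Corollary 3.5. The global one follows from Theorems 3.1 and 3.2 and the equivalence (a)$\Leftrightarrow$(b), with $\delta=+\infty$. $\square$
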